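# Heavy Tails in Decentralized SGD on Large Networks: A Recurrence–Transience Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, decentralized stochastic gradient descent (DE-SGD) has a window of stepsizes in which it is stable but its stationary law has infinite variance. For centralized SGD with $N$ workers and $b$ samples per worker, this window has width of order $1/(Nb)$ and disappears as the system grows. We ask whether decentralization keeps it open, and find that the answer depends on the dimension of the network. On every network of dimension at most two, the width is bounded below independently of $N$, for every batch-size and general data. On transient bipartite networks with a large fixed batch-size, the window closes: as the stepsize increases, the chain passes directly from having many finite moments to diverging. For bipartite networks that approximate a vertex-transitive graph, and log-concave features, infinite variance therefore survives at all batch-sizes if and only if the random walk on that graph is recurrent. For Gaussian features we also find the order of the width. It is $1/(Nb)+1/b^2$ on even cycles, and $1/(Nb)$ on hypercubes, bipartite expanders and even tori of dimension at least three. All results concern the true tail-index.

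## 1 Introduction

Stochastic gradient descent (SGD) with a constant stepsize is a Markov chain, and its stationary law can have power-law tails even for Gaussian data (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021; Damek and Mentemeier, 2024). The behavior of the algorithm changes most when the tail-index $\alpha$ is below 2. The variance is then infinite, and averaged iterates have stable rather than Gaussian limits. We call the set of stepsizes with $0<\alpha<2$ the *heavy-tail window*.

Gürbüzbalaban, Hu, Şimşekli, Yuan and Zhu (2022) initiated the study of these tails for decentralized SGD (DE-SGD). They asked how the tails depend on the size and structure of the network, in comparison with centralized SGD (C-SGD) and with disconnected nodes (Dis-SGD). Their experiments exhibit the window on complete, star, cycle, hypercube and bipartite graphs.

Their comparison theorems concern a lower bound $\hat\alpha\le\alpha$, defined from the norm of a single update matrix, and assume infinitesimally weak communication. At a fixed stepsize that norm tends to infinity with the number of nodes, so $\hat\alpha$ carries no information about large networks. This leaves open whether the infinite-variance phenomenon survives as the network grows, and which property of the network decides the matter. We prove the following.

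- **In dimension at most two, the window stays open** (Theorem 2). This covers cycles, grids and planar sensor networks of bounded density. It requires no symmetry of the network, no Gaussian assumption and no condition on the batch-size.
- **A Green function bounds the window from above** (Theorem 3). The relevant quantity is the diagonal of the resolvent of the mixing matrix at its smallest eigenvalue. When it stays bounded, a large fixed batch-size closes the window, and the tail-index jumps at the stability threshold.
- **Recurrence is the exact criterion** for bipartite networks that approximate a vertex-transitive graph (Theorem 4).
- **We determine the order of the width** on the standard sparse networks (Theorem 5). Together with Proposition 6, this classifies all five topologies above. At large fixed batch-size, the window stays open on cycles, stars and complete graphs. It closes on hypercubes and complete bipartite graphs.

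**Related work.** Vogels et al. (2022) compute mean-square rates of decentralized SGD on isotropic quadratics from the whole spectrum of the mixing matrix. We use a resolvent-weighted norm similar to theirs. Second moments locate only one end of the window, since the other end is a zero of the Lyapunov exponent. Recent work treats the stationary bias and variance at small stepsizes (Versini et al., 2026), high-probability convergence (Armacki and Sayed, 2025), and gradient noise that is assumed to be heavy-tailed (Armacki et al., 2026).

Our proofs view a product of update matrices as a directed polymer. A link between power laws on networks and polymers appears in Bouchaud and Mézard (2000). For positive scalar weights, polymers have a weak disorder phase in dimension at least three (Imbrie and Spencer, 1988; Bolthausen, 1989). They have very strong disorder at all temperatures in dimensions one and two (Comets and Vargas, 2006; Lacoin, 2010; Berger and Lacoin, 2017). Other graphs and walks are treated by Cosco et al. (2021), Kajino et al. (2020) and Junk and Lacoin (2025).

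We borrow the coarse-graining and both changes of measure from Lacoin (2010). The theorems just cited do not apply directly, because the weights of DE-SGD are signed, non-commuting matrices. Two further ingredients deal with the resulting cancellations. One is a construction of auxiliary signs that makes the conditional second moment a positive sum over paths. It plays the role of conditioning on moduli for complex weights (Derrida et al., 1993). The other is a lower bound on the Lyapunov exponent obtained by comparing two quadratic forms.

## 2 Decentralized SGD and Preliminaries

**Decentralized SGD.** The mixing matrix $W\in\mathbb R^{N\times N}$ is symmetric and doubly stochastic. We assume throughout that its eigenvalues satisfy $1=\lambda_1\ge\dots\ge\lambda_N\ge-1/2$. The main example is
$$W=I-\delta L/\deg,\qquad 0<\delta\le 3/4,\tag{2.1}$$
where $L$ is the graph Laplacian and $\deg$ is the largest degree.

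At each step, node $i$ draws $b$ independent copies $(a_{i,j},y_{i,j})$ of a pair $(a,y)\in\mathbb R^d\times\mathbb R$. For the squared loss, the stacked iterates satisfy
$$x^{(k)}=M^{(k)}x^{(k-1)}+q^{(k)},$$
where $(M^{(k)},q^{(k)})$ are i.i.d. copies of
$$M=W\otimes I_d-\eta H,\qquad H=\operatorname{blkdiag}(H_1,\dots,H_N),$$
$$H_i=\frac1b\sum_{j=1}^b a_{i,j}a_{i,j}^T,\qquad q_i=\frac\eta b\sum_{j=1}^b a_{i,j}y_{i,j}.$$
Dis-SGD is the case $W=I$. C-SGD is a single node with batch-size $Nb$. We make two assumptions.

**(A1)** The law of $a$ has support $\mathbb R^d$ and finite moments of all orders.

**(A2)** $y=a^Tx_\star+\xi$, where $\xi$ is independent of $a$, is not constant, and has finite moments of all orders.

Let $\Sigma=\mathbb E aa^T$. By rescaling the stepsize we take $\|\Sigma\|=1$. Under (A1), no nonzero polynomial in $a$ vanishes almost surely. Compactness then gives constants $c,C>0$ with
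$$c\|u\|^2\|v\|^2\le \operatorname{Var}\big((u^Ta)(v^Ta)\big)\le C\|u\|^2\|v\|^2.\tag{2.2}$$

**The tail-index.** Put $\Pi_k=M^{(k)}\cdots M^{(1)}$ and
$$\rho=\lim_{k\to\infty}\frac1k\mathbb E\log\|\Pi_k\|,\qquad h(s)=\lim_{k\to\infty}\big(\mathbb E\|\Pi_k\|^s\big)^{1/k}.$$
The function $\log h$ is convex, and $\rho<0$ exactly when $h(s)<1$ for some $s>0$. In that case we define $\alpha=\sup\{s>0:h(s)<1\}$.

**Lemma 1.** *Assume (A1)–(A2). If $\rho>0$, there is no stationary law. If $\rho<0$, the iterates converge in law to a unique stationary solution $x^{(\infty)}$, and for $s>0$ we have $\mathbb E\|x^{(\infty)}\|^s<\infty$ if and only if $h(s)<1$.*

Thus $\alpha$ is the critical moment of the stationary law. It is the root of $h(\alpha)=1$ that Gürbüzbalaban et al. (2022) call the tail-index.

**The heavy-tail window.** We define
$$\mathcal I=\{\eta>0:\rho<0,\ \alpha<2\}=\{\eta>0:\rho<0,\ h(2)>1\},$$
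and write $\Delta$ for its Lebesgue measure.

## 3 Heavy Tails on Large Networks

**3.1 Low-dimensional networks.** We say that the network has *dimension at most $D$, with constant $m$, up to scale $R_0$* if the nodes carry a metric with the following properties.

1. $W_{ij}=0$ whenever $\operatorname{dist}(i,j)>1$.
2. For $1\le r\le R\le R_0$, every closed ball of radius $R$ contains at most $mR^D$ nodes, and at most $m(R/r)^D$ nodes with pairwise distances greater than $r$.

Cycles and paths have dimension at most one at all scales. Planar grids and two-dimensional tori have dimension at most two. So does any network of points in the plane with boundedly many points per unit square and links of length at most one.

The proof of our first theorem shows that $h(1)$ stays below $h(2)^{1/2}$ by a factor that does not depend on $N$.

**Theorem 2.** *Assume (A1)–(A2). For all $m$ and $b$ there are $R_0<\infty$ and $c>0$, depending only on $m$, $b$ and the law of $a$, with the following property. If the network has dimension at most two with constant $m$ up to scale $R_0$, then there is $\eta_2\in(0,2]$ such that*
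$$\rho<0\quad\text{and}\quad 1<\alpha\le 2-c(\eta-\eta_2)\qquad\text{for all }\eta\in(\eta_2,\eta_2+c].$$
*In particular, $\Delta\ge c$.*

**3.2 A Green function bound.** With exact gradients, the algorithm is stable for $\eta<\eta_*:=1+\lambda_N$. For $\epsilon>0$ define
$$G(\epsilon)=\max_i\big[(W-\lambda_NI+\epsilon I)^{-1}\big]_{ii}.$$
We call $W$ *balanced* if the orthogonal projection onto its $\lambda_N$-eigenspace has constant diagonal. This holds for vertex-transitive weights. It also holds for (2.1) on every connected regular bipartite graph.

**Theorem 3.** *Assume (A1)–(A2), and let $a$ be log-concave. There are constants $c,C$ depending only on the law of $a$, and $C_p$ depending also on $p$, such that the following holds for $0<\epsilon\le c$.*

*(i) If $p\ge2$ and $b\ge C_pG(\epsilon)$, then $\rho<0$ and $\alpha>p$ for all $0<\eta\le\eta_*-\epsilon$.*

*(ii) If $W$ is balanced and $b\ge CG(\epsilon)$, then $\rho>0$ for all $\eta\ge\eta_*+C\epsilon$, and $\Delta\le(C+1)\epsilon$.*

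**3.3 The dichotomy.** Let $\mathcal G$ be an infinite, connected, vertex-transitive graph of finite degree. We say that finite graphs $\mathcal G_n$ *approximate* $\mathcal G$ if, for each $R$ and all large $n$, every ball of radius $R$ in $\mathcal G_n$ is isomorphic as a rooted graph to the ball of radius $R$ in $\mathcal G$. For example, $D$-dimensional tori of growing side approximate $\mathbb Z^D$.

**Theorem 4.** *Assume (A1)–(A2), and let $a$ be log-concave. Let connected bipartite graphs $\mathcal G_n$ approximate $\mathcal G$, and use the weights (2.1) with $\delta$ fixed. Then*
$$\liminf_{n\to\infty}\Delta(\mathcal G_n)>0\ \text{ for every }b\quad\Longleftrightarrow\quad\text{simple random walk on }\mathcal G\text{ is recurrent.}$$
*If the walk is transient, then for every $p\ge2$ there is $b_p$ such that the following holds for each $b\ge b_p$, each $\epsilon>0$ and all large $n$. The chain is stable with $\alpha>p$ for $\eta\le2-2\delta-\epsilon$, and it has no stationary law for $\eta\ge2-2\delta+\epsilon$.*

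In the transient case the tail-index thus skips the whole range $(0,p]$ in the limit.

## 4 Theoretical Analysis for the Width of the Window

**4.1 Comparison with centralized and disconnected SGD.** In the next theorem, cycles and tori have even side length. A family of expanders is one in which the second smallest eigenvalue of $L/\deg$ is bounded below. The constants may depend on $\Sigma$, on $\delta$ and on the family of graphs, but not on $N$ or $b$.

**Theorem 5.** *Assume (A1)–(A2) with $a\sim\mathcal N(0,\Sigma)$.*

*(i) Every network has $\Delta\ge c/(Nb)$.*

*Moreover, for the weights (2.1) and all $b\ge b_0$:*

*(ii) On cycles, $\Delta\asymp \dfrac1{Nb}+\dfrac1{b^2}$.*

*(iii) On two-dimensional tori, $\Delta\le\dfrac C{Nb}+e^{-cb}$. If $d=1$ and $\delta$ is below an absolute constant, then also $\Delta\ge\dfrac c{Nb}+e^{-Cb}$.*

*(iv) On tori of dimension $D\ge3$, hypercubes, and regular bipartite expanders (including $K_{N/2,N/2}$), $\Delta\asymp\dfrac1{Nb}$.*

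A single node has $G(\epsilon)=1/\epsilon$. Theorems 3 and 5(i) therefore give $\Delta\asymp1/(Nb)$ for C-SGD when $b\ge b_0$. They also give $\Delta\asymp1/b$ for Dis-SGD, which has the same $\rho$ and $h$ as one node. Hence the networks in (iv) have a window as narrow as that of C-SGD, up to constants. On a cycle, additional nodes narrow the window only until $N$ is of order $b$.

**4.2 Complete graphs, stars and weak communication.** Fast mixing alone does not close the window. Nor can the condition on the batch-size be dropped from the transient case of Theorem 4.

**Proposition 6.** *Assume (A2) with $a\sim\mathcal N(0,I_d)$. Fix $b$ and use the weights (2.1). Then $\liminf_{N\to\infty}\Delta>0$ on complete graphs and on stars. If $\delta$ is small enough in terms of $b$ and $d$, the same holds on every sequence of regular graphs.*

On the complete graph the eigenvalue $\lambda_N$ has multiplicity $N-1$. An unstable oscillation can then concentrate on one node, where it receives no averaging of the noise. On the complete bipartite graph, the unstable mode is spread evenly over all nodes.

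## 5 Conclusion

The infinite-variance regime of DE-SGD survives on arbitrarily large networks of dimension at most two. On transient bipartite networks it disappears once the batch-size exceeds a constant, and the tail-index jumps at the stability threshold.

The results are for quadratic losses and identically distributed nodes. On the two-dimensional torus, we have determined the dependence of the width on $b$ only for $d=1$ and small $\delta$, and only up to the constant in the exponent.

## References

- A. Armacki and A. H. Sayed (2025). High-probability convergence guarantees of decentralized SGD. arXiv:2510.06141.
- A. Armacki, H. Cai and A. H. Sayed (2026). Decentralized SGD under heavy-tailed noise: optimal convergence rates and the role of gradient clipping. arXiv:2610.10527.
- Q. Berger and H. Lacoin (2017). The high-temperature behavior for the directed polymer in dimension 1+2. *Ann. Inst. H. Poincaré Probab. Statist.* 53.
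- E. Bolthausen (1989). A note on the diffusion of directed polymers in a random environment. *Comm. Math. Phys.* 123.
- J.-P. Bouchaud and M. Mézard (2000). Wealth condensation in a simple model of economy. *Physica A* 282.
- D. Buraczewski, E. Damek and T. Mikosch (2016). *Stochastic Models with Power-Law Tails.* Springer.
- A. Carbery and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
- T. K. Carne (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.
- F. Comets and V. Vargas (2006). Majorizing multiplicative cascades for directed polymers in random media. *ALEA* 2.
- C. Cosco, I. Seroussi and O. Zeitouni (2021). Directed polymers on infinite graphs. *Comm. Math. Phys.* 386.
- E. Damek and S. Mentemeier (2024). Analysing heavy-tail properties of stochastic gradient descent by means of stochastic recurrence equations. arXiv:2403.13868.
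- B. Derrida, M. R. Evans and E. R. Speer (1993). Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.* 156.
- M. Gürbüzbalaban, U. Şimşekli and L. Zhu (2021). The heavy-tail phenomenon in SGD. *ICML*.
- M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan and L. Zhu (2022). Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689.
- L. Hodgkinson and M. W. Mahoney (2021). Multiplicative noise and heavy tails in stochastic optimization. *ICML*.
- J. Z. Imbrie and T. Spencer (1988). Diffusion of directed polymers in a random environment. *J. Stat. Phys.* 52.
- S. Junk and H. Lacoin (2025). Coincidence of critical points for directed polymers for general environments and random walks. arXiv:2502.04113.
- N. Kajino, K. Konishi and M. Nakashima (2020). Two-sided bounds on free energy of directed polymers on strongly recurrent graphs. arXiv:2010.12312.
- H. Lacoin (2010). New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.* 294.
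- É. Ricard and Q. Xu (2016). A noncommutative martingale convexity inequality. *Ann. Probab.* 44.
- B. Simon (1976). The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Ann. Physics* 97.
- L. Versini, P. Mangold and A. Dieuleveut (2026). Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021.
- T. Vogels, H. Hendrikx and M. Jaggi (2022). Beyond spectral gap: the role of the topology in decentralized learning. *NeurIPS*.
- W. Woess (2000). *Random Walks on Infinite Graphs and Groups.* Cambridge University Press.

# APPENDIX

## A Technical Proofs

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the law of $a$ and, where it appears, on $m$. Their values may change from line to line.

### A.1 Proof of Lemma 1

Suppose $\rho<0$. Convergence and uniqueness are standard, and $x^{(\infty)}$ has the law of $\sum_{k\ge1}M^{(1)}\cdots M^{(k-1)}q^{(k)}$ (Buraczewski et al., 2016, Theorem 4.1.4). This series has a finite $s$-th moment if $h(s)<1$.

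Now take any stationary law, and let $z$ be the difference of two independent samples from it, independent of the data. For $u\ne0$, the variable $u^T(Mx+q)$ contains the term $\frac\eta b\sum_{i,j}(u_i^Ta_{i,j})\xi_{i,j}$. With positive probability, this term is nonconstant given $x$ and the features. Hence $z$ is not supported on a hyperplane. By compactness there is $c'>0$ such that $\mathbb P(\|Az\|\ge c'\|A\|)\ge c'$ for every matrix $A$.

The vector $\Pi_kz$ is a difference of two stationary iterates, so it is tight. This excludes $\rho>0$. If $\rho<0$ and the stationary $s$-th moment is finite, then $\|\Pi_kz\|^s$ is uniformly integrable and tends to zero. Thus $\mathbb E\|\Pi_k\|^s\to0$, and submultiplicativity gives $h(s)<1$. $\square$

### A.2 The second-moment operator

We work on the space of symmetric $Nd\times Nd$ matrices with the Frobenius inner product, and write $\mathrm{Ad}_Z(X)=ZXZ^T$. A linear map $\Phi$ on this space is *positive* if it preserves positive semidefinite matrices. We write $\Phi\le\Psi$ if $\Psi-\Phi$ is positive.

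For positive $\Phi$, splitting into positive and negative parts gives $|\langle X',\Phi X\rangle|\le\langle|X'|,\Phi|X|\rangle$. So $\|\Phi\|$ is the maximum of $\langle X',\Phi X\rangle$ over positive semidefinite $X,X'$ of norm one. In particular, the norm is monotone on positive maps.

Let $\bar M=\mathbb EM$ and $T=\mathbb E\,\mathrm{Ad}_M$. Then
$$T=\mathrm{Ad}_{\bar M}+\sum_iS_i,\qquad S_i(X)=\frac{\eta^2}b\,e_ie_i^T\otimes\mathbb E\big[(aa^T-\Sigma)X_{ii}(aa^T-\Sigma)\big].$$
The map $T$ is positive and self-adjoint, and $\mathbb E\|\Pi_k\|_F^2=\langle I,T^kI\rangle$. This quantity is at most $Nd\|T\|^k$. It is at least $\|T\|^k$, because a positive semidefinite matrix of norm one is at most $I$. Hence
$$h_2:=h(2)=\|T\|.$$
Write $\varphi(\eta)=h_2^{1/2}$.

For a set $B$ of nodes, let $P_B$ be the coordinate projection and let $\mathsf P_B=\mathrm{Ad}_{P_B}$. The maps $\mathsf P_B$ are orthogonal projections, with orthogonal ranges for disjoint sets.

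For a random symmetric matrix $Z$,
$$\|\mathbb E\,\mathrm{Ad}_Z\|^{1/2}=\max_{X\succeq0,\ \|X\|_F=1}\big(\mathbb E\|X^{1/2}ZX^{1/2}\|_F^2\big)^{1/2}.\tag{A.1}$$
This is a seminorm in $Z$. Its value at $Z=P_BH$ is at most $C$ for every $B$, since the $S_i$ act on different diagonal blocks.

**Lemma 7.** *There is $\eta_2\in[c,2]$ such that, for $\eta\in[\eta_2,3]$ and $0\le\theta\le c$,*
$$1+c(\eta-\eta_2)\le\varphi(\eta)\le1+C(\eta-\eta_2),\qquad \varphi((1-\theta)\eta)\le e^{-c\theta}\varphi(\eta).$$
*If $\gamma\in(0,1)$ and $h(1)\le(1-\gamma)\varphi$ on $[\eta_2,3]$, then $\rho<0$ and $1<\alpha\le2-c(\eta-\eta_2)$ for all $\eta\in(\eta_2,\eta_2+c\gamma]$.*

*Proof.* By (A.1), $\varphi$ is convex and $C$-Lipschitz. Let $\varsigma$ be the smallest eigenvalue of $\Sigma$. For $\eta\le1/4$ we have $\varphi^2\le(1-\eta\varsigma)^2+C\eta^2$. So $\varphi(\eta_-)\le1-c$ at some $\eta_->0$ that depends only on the law of $a$.

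Also $\varphi(\eta)\ge\|\bar M\|\ge\eta-1$. There is therefore a root $\eta_2\in[\eta_-+c,2]$ of $\varphi=1$. By convexity, every chord over $[\eta',\eta]$ with $\eta'\ge\eta_-$ and $\eta\ge\eta_2$ has slope at least $c$. This proves the displayed inequalities.

Under the last hypothesis, $h(1)<1<h(2)$ on $(\eta_2,\eta_2+c\gamma]$, so $1<\alpha<2$ there. Minkowski's inequality gives $\mathbb E\|Mx\|^4\le C\|x\|^4$, and so $h(4)\le C$. Convexity now yields
$$c(\eta-\eta_2)\le\log h(2)\le\frac{2-\alpha}{4-\alpha}\log h(4)\le C(2-\alpha).\qquad\square$$

The next lemma uses the argument of Carne (1985).

**Lemma 8.** *Let $T_1,T_2$ be maps of the form $\mathbb E\,\mathrm{Ad}_Z$, where $Z$ is symmetric and its $(i,j)$ block vanishes for $\operatorname{dist}(i,j)>1$. Suppose both have norm at most $\lambda$.*

*(a) $\|\mathsf P_{B'}T_1^t\mathsf P_B\|\le2\lambda^t\exp(-\operatorname{dist}(B,B')^2/2t)$. This norm is zero if $\operatorname{dist}(B,B')>t$.*

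*(b) If $T_1\mathsf P_U=T_2\mathsf P_U$ for $U=\{i:\operatorname{dist}(i,B)\le r\}$, then $\|(T_1^t-T_2^t)\mathsf P_B\|\le4\lambda^te^{-r^2/2t}$.*

*Proof.* Let $\mathrm{Ch}_n$ be the Chebyshev polynomials and let $\sigma_t$ be simple random walk on $\mathbb Z$. The identity $\cos^t\vartheta=\mathbb E\cos(\sigma_t\vartheta)$ gives
$$T_j^t=\lambda^t\,\mathbb E\,\mathrm{Ch}_{|\sigma_t|}(T_j/\lambda),\qquad\|\mathrm{Ch}_n(T_j/\lambda)\|\le1.$$
Each application of $T_j$ enlarges supports by distance at most one. The terms with $|\sigma_t|<\operatorname{dist}(B,B')$ therefore vanish in (a), and those with $|\sigma_t|\le r$ cancel in (b). Finally, $\mathbb P(|\sigma_t|\ge r)\le2e^{-r^2/2t}$. $\square$

To form *cells at scale $r$*, choose a maximal set of nodes with pairwise distances greater than $r$, and assign each node to a nearest member. Each cell lies in a ball of radius $r$. In dimension at most two, at most $m(j+2)^2$ cells lie within distance $jr$ of a given cell, provided $(j+2)r\le R_0$.

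In the following lemma each step may carry auxiliary random variables, as long as the steps remain i.i.d.

**Lemma 9.** *There is $\epsilon_0=\epsilon_0(m)\in(0,1)$ with the following property. Let the network have dimension at most two up to scale $4t$. Suppose that for each cell $B$ at scale $\sqrt t$ there is an event $\mathcal E_B$, determined by the first $t$ steps, with*
$$\mathbb P(\mathcal E_B)\le\epsilon_0,\qquad\big\|\mathbb E[\mathbf 1_{\mathcal E_B^c}\mathrm{Ad}_{\Pi_t}]\,\mathsf P_B\big\|\le\epsilon_0h_2^t.$$
*Then $h(1)\le2^{-1/t}\varphi$.*

*Proof.* Let $\zeta_B=\mathbf 1_{\mathcal E_B^c}+\epsilon_0\mathbf 1_{\mathcal E_B}$ and $\Phi_B=\mathbb E[\zeta_B\mathrm{Ad}_{\Pi_t}]$. Then $\mathbb E\zeta_B^{-1}\le2$ and $\Phi_B\le T^t$. By the hypothesis and Lemma 8,
$$n_{B,B'}:=\|\mathsf P_{B'}\Phi_B\mathsf P_B\|\le2h_2^t\min\{\epsilon_0,e^{-\operatorname{dist}(B,B')^2/2t}\}.$$
Only cells within distance $t$ contribute. For small $\epsilon_0$, therefore,
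$$\sum_{B'}(2n_{B,B'})^{1/2}\le2\varphi^t\sum_{j\ge1}m(j+2)^2\min\{\epsilon_0^{1/2},e^{-(j-1)^2/4}\}\le\varphi^t/2.$$

Let $\Pi^{[j]}$ and $\zeta_B^{[j]}$ be the corresponding objects for the $j$-th block of $t$ steps. The matrix $\Pi_{kt}$ is the sum, over sequences $\mathbf B=(B_0,\dots,B_k)$ of cells, of
$$\Pi_{\mathbf B}=P_{B_k}\Pi^{[k]}P_{B_{k-1}}\cdots\Pi^{[1]}P_{B_0}.$$
Put $\zeta=\prod_j\zeta^{[j]}_{B_{j-1}}$. By Cauchy–Schwarz and independence of the blocks,
$$(\mathbb E\|\Pi_{\mathbf B}\|_F)^2\le\mathbb E[\zeta^{-1}]\,\mathbb E[\zeta\|\Pi_{\mathbf B}\|_F^2]\le Nd\prod_{j=1}^k2n_{B_{j-1},B_j}.$$
Summing the square roots gives $\mathbb E\|\Pi_{kt}\|\le N\sqrt{Nd}\,(\varphi^t/2)^k$. Let $k\to\infty$. $\square$

### A.3 Proof of Theorem 2

Fix $\eta\in[\eta_2,3]$. We first show that the noise raises the second-moment rate by an amount independent of $N$. The mechanism is that of weakly coupled bound states in two dimensions (Simon, 1976).

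**Lemma 10.** *Let $\bar\delta=\max_i(1-W_{ii})$. If the network has dimension at most two up to scale $e^{Cb}$, then*
$$h_2\ge\|\bar M\|^2+cb^{-1}e^{-C\bar\delta b}.$$

*Proof.* Choose an eigenvector $v\otimes u$ of $\bar M$ whose eigenvalue $\mu$ has $|\mu|=\|\bar M\|$, where $\|u\|=1$ and $\Sigma u=\varsigma'u$. Put $A=W-\eta\varsigma'I$, so that $Av=\mu v$. For $R\ge e$ define
$$F_{ij}=\Big(1-\frac{\log(1+\operatorname{dist}(i,j))}{\log R}\Big)_+,\qquad Y_{ij}=v_iv_jF_{ij},\qquad X=Y\otimes uu^T.$$
By (2.2),
$$\langle X,TX\rangle\ge\langle Y,AYA\rangle+\frac cb\sum_iv_i^4.$$
Expanding the square and using $Av=\mu v$ verifies the identity
$$\mu^2\|Y\|_F^2-\langle Y,AYA\rangle=\frac12\sum_{i,j,i',j'}A_{ii'}A_{jj'}v_iv_jv_{i'}v_{j'}(F_{ij}-F_{i'j'})^2.$$

In a nonzero term we have $\operatorname{dist}(i,j)\le R+1$ and
$$|F_{ij}-F_{i'j'}|\le\frac{6}{(1+\operatorname{dist}(i,j))\log R}.$$
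Moreover $\sum_{(i',j')\ne(i,j)}|A_{ii'}A_{jj'}|\le8\bar\delta$. Bound $|v_iv_jv_{i'}v_{j'}|$ by the mean of the four fourth powers and use symmetry. The right side of the identity is then at most
$$\frac{C\bar\delta}{(\log R)^2}\sum_iv_i^4\sum_{j:\operatorname{dist}(i,j)\le R+1}(1+\operatorname{dist}(i,j))^{-2}\le\frac{C\bar\delta}{\log R}\sum_iv_i^4.$$

Take $\log R=1+C'\bar\delta b$ with $C'$ large. Then $\langle X,TX\rangle\ge\mu^2\|X\|_F^2+\frac c{2b}\sum_iv_i^4$. The lemma follows from $\|X\|_F^2\le mR^2\sum_iv_i^4$. $\square$

We next construct the auxiliary signs. They are drawn alongside the data and do not change the algorithm.

**Lemma 11.** *Under the hypothesis of Lemma 10, one can couple $M$ with i.i.d. uniform signs $\omega_1,\dots,\omega_N$ so that*
$$\mathbb E[\mathrm{Ad}_M\mid\omega]=T_0+\sum_i(1+\omega_i)\Gamma_i.$$
*Here $T_0$ and $\Gamma_i=\mathsf P_{\{i\}}\Gamma_i\mathsf P_{\{i\}}$ are positive maps, and $\|T_0\|\le(1-\kappa)h_2$. The constant $\kappa>0$ depends only on $m$, $b$ and the law of $a$.*

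*Proof.* Monomials in $a$ are linearly independent in $L^1$. So there is a bounded function $f$ with $\mathbb E[f(a)p(a)]=0$ for all monomials $p$ of degree 0 or 2, and $\mathbb E[f(a)p(a)]=\mathbb Ep(a)$ for all monomials of degree 4.

Fix a small $\gamma>0$. Given the data, draw the signs independently with conditional means $\gamma f(a_{i,1})$. They are i.i.d. and uniform. For any integrable function $g$ of the data at node $i$,
$$\mathbb E[g\mid\omega]=\mathbb Eg+\gamma\omega_i\,\mathbb E[f(a_{i,1})g].$$
Given $\omega$, the $H_i$ are therefore independent with mean $\Sigma$, and
$$\mathbb E[\mathrm{Ad}_M\mid\omega]=T+\sum_i\omega_i\Gamma_i,\qquad\Gamma_i(X)=\frac{\gamma\eta^2}{b^2}\,e_ie_i^T\otimes\mathbb E[aa^TX_{ii}aa^T].$$

Testing on rank-one matrices and using (2.2) gives
$$\mathbb E\,\mathrm{Ad}_{aa^T-\Sigma}\le\mathbb E\,\mathrm{Ad}_{aa^T}\le C\,\mathbb E\,\mathrm{Ad}_{aa^T-\Sigma}.$$
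For small $\gamma$ it follows that $(\gamma/b)S_i\le\Gamma_i\le S_i$. Thus $T_0=T-\sum_i\Gamma_i$ satisfies
$$0\le T_0\le(1-\gamma/b)T+(\gamma/b)\mathrm{Ad}_{\bar M}.$$
Lemma 10 and the bound $h_2\le C$ complete the proof. $\square$

We now verify the hypothesis of Lemma 9. We choose an integer $\ell$, then $K\ge5$, then $t\ge K^2$, each depending only on $m$ and $\kappa$. We take $R_0=\max\{4t,e^{Cb}\}$. Fix a cell $B$ at scale $\sqrt t$, and let
$$U=\{i:\operatorname{dist}(i,B)\le K\sqrt t\},\qquad|U|\le m(K+1)^2t.$$
Apply Lemma 11 independently at each step, obtaining signs $\omega_{(s,i)}$.

*Step 1: a positive sum over paths.* A *path* $\mathcal P$ is a set of *marks* $(s,i)$, with $1\le s\le t$, containing at most one mark at each time. Let $T_{\mathcal P}$ be the time-ordered product with $\Gamma_i$ at a mark $(s,i)$ and $T_0$ at each unmarked time.

Let $\mathbb P_{\mathcal P}$ be the law under which the signs equal $+1$ on $\mathcal P$ and are i.i.d. uniform elsewhere. Its density is $\prod_{z\in\mathcal P}(1+\omega_z)$. For every event $\mathcal E$ determined by the signs, we therefore have
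$$\mathbb E[\mathbf 1_{\mathcal E^c}\mathrm{Ad}_{\Pi_t}]=\sum_{\mathcal P}\mathbb P_{\mathcal P}(\mathcal E^c)\,T_{\mathcal P}.\tag{A.2}$$
Fix positive semidefinite $X,X'$ of norm one, and set
$$\nu(\mathcal P)=h_2^{-t}\langle X',T_{\mathcal P}\mathsf P_BX\rangle\ge0.$$
Since $\sum_{\mathcal P}T_{\mathcal P}=T^t$, the measure $\nu$ has total mass at most one.

*Step 2: marks are frequent and move diffusively.* For any interval of $\ell$ times and any $s<s'$, we claim that
$$\nu(\text{no mark in the interval})\le(1-\kappa)^\ell,\tag{A.3}$$
$$\nu(\text{a mark at time }s\text{ outside }U)\le2e^{-K^2/2},\tag{A.4}$$
$$\nu\big(\text{marks at times }s,s'\text{ at distance}>K\sqrt{s'-s}\big)\le Ce^{-K}.\tag{A.5}$$

Each unconstrained time contributes a factor $T$, so (A.3) follows from the bound on $\|T_0\|$. Let $\Gamma=\sum_i\Gamma_i$, and note that $\Gamma\le T$. The left side of (A.4) is at most $h_2^{-s}\|\Gamma\mathsf P_{U^c}T^{s-1}\mathsf P_B\|$, and Lemma 8 applies.

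For (A.5), put $u=s'-s$ and use cells $F,F'$ at scale $\sqrt u$. By positivity,
$$\sum_{\operatorname{dist}(i,i')>K\sqrt u}\Gamma_{i'}T^{u-1}\Gamma_i\le\Gamma\Big(\sum_{\operatorname{dist}(F,F')\ge(K-4)\sqrt u}\mathsf P_{F'}T^{u-1}\mathsf P_F\Big)\Gamma.$$
By Lemma 8 and the Schur test for block matrices, the right side has norm at most
$$Ch_2^{u+1}\sum_{j\ge K-5}(j+3)^2e^{-j^2/2}\le Ch_2^{u+1}e^{-K}.$$
This proves (A.5).

*Step 3: most paths have a large score.* For $z=(s,i)$ and $z'=(s',i')$, let $V(z,z')=1/|s-s'|$ if $s\ne s'$, both nodes lie in $U$, and $\operatorname{dist}(i,i')\le K\sqrt{|s-s'|}$. Otherwise let $V(z,z')=0$. Put $V(\mathcal P)=\sum_{z,z'\in\mathcal P}V(z,z')$.

Take $\lfloor t/\ell\rfloor$ consecutive time intervals of length $\ell$. Call a pair $j\ne j'$ of intervals *good* if they contain marks $z,z'$, respectively, with $V(z,z')>0$. By (A.3)–(A.5), a given pair fails to be good on a set of $\nu$-measure at most
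$$2(1-\kappa)^\ell+C\ell^2e^{-K}.$$
Choose $\ell$ and then $K$ to make this at most $\epsilon_0/4$.

A good pair contributes at least $1/(2\ell|j-j'|)$ to $V(\mathcal P)$. By Markov's inequality, outside a set of $\nu$-measure $\epsilon_0/2$ the good pairs carry at least half of $\sum_{j\ne j'}|j-j'|^{-1}$. For fixed $\ell$, this sum has order $t\log t$. Hence, for large $t$,
$$\nu\big(V(\mathcal P)<2t(\log t)^{3/4}\big)\le\epsilon_0/2.\tag{A.6}$$

*Step 4: detecting the path.* Define
$$Y=\sum_{z,z'}V(z,z')\omega_z\omega_{z'},\qquad\mathcal E_B=\{Y\ge t(\log t)^{3/4}\}.$$
For every $z$ and every path $\mathcal P$,
$$\sum_{z'}V(z,z')\le2mK^2t,\qquad\sum_{z'}V(z,z')^2\le2mK^2(1+\log t),\qquad\sum_{z'\in\mathcal P}V(z,z')\le2(1+\log t).$$
Under $\mathbb P_{\mathcal P}$, the variable $Y$ has mean $V(\mathcal P)$. Its variance is at most
$$2\sum_{z,z'}V(z,z')^2+4\sum_z\Big(\sum_{z'\in\mathcal P}V(z,z')\Big)^2\le CK^4t^2\log t.$$

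Chebyshev's inequality for the empty path gives $\mathbb P(\mathcal E_B)\le CK^4(\log t)^{-1/2}$. It gives the same bound on $\mathbb P_{\mathcal P}(\mathcal E_B^c)$ whenever $V(\mathcal P)\ge2t(\log t)^{3/4}$. Choose $t$ so that this bound is at most $\epsilon_0/2$. By (A.2) and (A.6),
$$\big\langle X',\mathbb E[\mathbf 1_{\mathcal E_B^c}\mathrm{Ad}_{\Pi_t}]\mathsf P_BX\big\rangle\le\epsilon_0h_2^t.$$

The event $\mathcal E_B$ does not depend on $X$ or $X'$. Lemma 9 therefore gives $h(1)\le2^{-1/t}\varphi$ on $[\eta_2,3]$, and Lemma 7 completes the proof. $\square$

### A.4 Proof of Theorem 3

We use two published facts. First, let $P$ be a nonzero real polynomial of degree at most 4 in a random vector with a log-concave density, in any dimension. Then
$$\|P\|_{L^s}\le C_s\|P\|_{L^1}\quad(s\ge1),\qquad\mathbb P(|P|\le u\,\mathbb E|P|)\le Cu^{1/4}\quad(u>0),\tag{A.7}$$
with $C$ absolute and $C_s$ depending only on $s$ (Carbery and Wright, 2001). Second, for $p\ge2$, a fixed vector $v$ and a centered random vector $Z$ in a Euclidean space,
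$$\|v+Z\|_{L^p}^2\le\|v\|^2+(p-1)\|Z\|_{L^p}^2.\tag{A.8}$$
This is a special case of Ricard and Xu (2016).

For $u>0$ we have $u-1-\log u\le4(u-1)^2(1+\log_-u)$. Applying Cauchy–Schwarz and (A.7), we obtain for nonnegative $P$ that
$$\mathbb E\log P\ge\log\mathbb EP-C\,\frac{\operatorname{Var}P}{(\mathbb EP)^2}.\tag{A.9}$$

**A weighted norm.** Let $\varsigma$ be the smallest eigenvalue of $\Sigma$, and suppose $r:=\eta-\lambda_N\ge1-\varsigma/8$. Then $\eta\ge3/8$ and $\eta/r\le3$. Put $A=-\bar M/r$. An eigenvalue $\mu$ of $A$ associated with $\lambda_j$ satisfies
$$1-\mu\ge(\lambda_j-\lambda_N)/r,\qquad1+\mu\ge\varsigma/(4r).$$
Define $Q=((1+\epsilon)I-A^2)^{-1}$ and write $Q[x]=x^TQx$. Then
$$Q[Ax]+\|x\|^2=(1+\epsilon)Q[x].\tag{A.10}$$
We always have $Q\preceq\epsilon^{-1}I$. If $r\le2$, we also have $Q\preceq C(W-\lambda_NI+\epsilon I)^{-1}\otimes I_d$.

Write
$$x'=-Mx/r=Ax+Z,\qquad Z_i=\frac\eta r(H_i-\Sigma)x_i.$$
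The $Z_i$ are independent and centered, with $\mathbb E\|Z_i\|^2\le C\|x_i\|^2/b$. Therefore
$$\mathbb EQ[Z]\le\beta\|x\|^2,\tag{A.11}$$
where we can always take $\beta=C/(b\epsilon)$, and we can take $\beta=CG(\epsilon)/b$ if $r\le2$.

**Proof of (i).** Take $\epsilon\le\varsigma/8$ and $\eta=\eta_*-\epsilon$, so that $r=1-\epsilon$. By (A.7), (A.8), (A.10) and (A.11),
$$\|Q[x']\|_{L^{p/2}}\le Q[Ax]+C_p'\beta\|x\|^2\le(1+\epsilon)Q[x]$$
when $b\ge C_pG(\epsilon)$. Thus
$$\sup_{Q[x]=1}\|Q[Mx]^{1/2}\|_{L^p}\le(1-\epsilon)\sqrt{1+\epsilon}<1.$$
Keep this $Q$ fixed and vary the stepsize. The supremum is convex in $\eta$. It is at most one at $\eta=0$, because $W\otimes I_d$ commutes with $Q$. It is therefore below one on $(0,\eta_*-\epsilon]$, and so $h(p)<1$ there. $\square$

Part (ii) rests on the following lower bound.

**Lemma 12.** *There is $\beta_0>0$, depending only on the law of $a$, such that if $W$ is balanced and (A.11) holds with $\beta\le\beta_0$, then $\rho\ge\log r-C\epsilon$.*

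*Proof.* We will choose a small absolute constant $z_0$, and then a smaller absolute constant $\theta_0$.

Let $E$ be the projection onto the $\lambda_N$-eigenspace of $W$, and let $u$ be a unit vector with $\Sigma u=u$. Put $J=\tau E\otimes uu^T$, so that $J[Ax]=J[x]$. Since $E$ has constant diagonal, (2.2) allows us to choose $\tau>0$ such that, for all $x\ne0$,
$$\mathbb EJ[Z]=\theta\|x\|^2\quad\text{with}\quad c\theta_0\le\theta=\theta(x)\le\theta_0.$$
Take $\beta_0=(c\theta_0)^2$, so that $\beta\le\theta^2$. Define the scale-invariant functions
$$F(x)=\log\Big(1+\frac{J[x]}{Q[x]}\Big),\qquad n(x)=\frac{\|x\|^2}{(1+\epsilon)Q[x]}.$$
We claim that
$$\mathbb EF(x')\ge F(x)+c\,n(x)-\epsilon,\tag{A.12}$$
$$\mathbb E\log(Q+J)[x']\ge\log(Q+J)[x]-Cn(x).\tag{A.13}$$

These two inequalities prove the lemma. The vectors $x_k=(-r)^{-k}\Pi_kx_0$, with $x_0\neq0$, are almost surely nonzero, because $\|x'\|^2$ is a nonzero polynomial in the data. Since $F$ is bounded, (A.12) gives $\sum_{j<k}\mathbb En(x_j)\le C\epsilon k+O(1)$. Then (A.13) gives $\mathbb E\log(Q+J)[x_k]\ge-C\epsilon k-O(1)$, and so $\rho\ge\log r-C\epsilon$.

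To prove the claim, scale $x$ so that $(1+\epsilon)Q[x]=1$. Then $n=\|x\|^2$ and $w:=Q[Ax]=1-n$. Write
$$z=J[x],\qquad\bar w=\mathbb EQ[x']\in[w,w+\beta n],\qquad\mu=\mathbb E(Q+J)[x']=\bar w+z+\theta n.$$
The random part of $(Q+J)[x']$ is $2\langle QAx,Z\rangle+2\langle JAx,Z\rangle+(Q+J)[Z]$. By Cauchy–Schwarz in the forms $Q$ and $J$, and by (A.7), its variance is at most
$$C(\beta wn+\theta zn+\theta^2n^2)\le C\theta n(\theta+z).$$
So (A.9) yields, with an absolute constant $C$,
$$\mathbb E\log(Q+J)[x']\ge\log\mu-C\theta n(\theta+z)/\mu^2.\tag{A.14}$$

Now $\mu\ge1+z-(1-\theta)n\ge\theta+z$, so the last term of (A.14) is at most $Cn$. Also $(Q+J)[x]\le1+z$, and concavity gives
$$\log\frac\mu{1+z}\ge\log(1-(1-\theta)n)\ge n\log\theta.$$
This proves (A.13).

For (A.12), note that $F(x)\le\log(1+z)+\epsilon$. It suffices to show that
$$\mathbb EF(x')\ge\log(1+z)+\theta n/8.\tag{A.15}$$

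*Case 1: $w+z<z_0$.* Let $J'=J[x']$ and $\mathcal A=\{Q[x']\le1/2\}$. Then $\mathbb EJ'=z+\theta n\le2z_0$, and Markov's inequality gives $\mathbb P(\mathcal A^c)\le4z_0$. We have
$$F(x')\ge\mathbf 1_{\mathcal A}\log(1+2J')\ge2J'-2J'\mathbf 1_{\mathcal A^c}-2J'^2.$$
By (A.7), $\mathbb EF(x')\ge2(1-C\sqrt{z_0})\,\mathbb EJ'$. For small $z_0$ this is at least $z+\theta n$, which gives (A.15).

*Case 2: $w+z\ge z_0$.* Since $1/\bar w\ge1+n/2$, we have $\mu/\bar w\ge1+z+n(\theta+z)/2$. Since $\mu\ge\max\{z_0,z\}$, we have $\mu^2\ge z_0^2(1+z)/2$. Jensen's inequality gives $\mathbb E\log Q[x']\le\log\bar w$. Combining these bounds with (A.14),
$$\mathbb EF(x')-\log(1+z)\ge\Big(\frac14-\frac{C\theta_0}{z_0^2}\Big)\frac{n(\theta+z)}{1+z}\ge\frac{\theta n}8$$
for small $\theta_0$. This is (A.15). $\square$

**Proof of (ii).** If $\eta\ge\eta_*+C\epsilon$, then $r\ge1+C\epsilon$. For $r\le2$, Lemma 12 with $\beta=C'G(\epsilon)/b$ gives $\rho>0$ once $C$ is large.

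For $r>2$, apply Lemma 12 with a small constant $\epsilon_1$ in place of $\epsilon$, and with $\beta=C'/(b\epsilon_1)$. Its hypothesis holds because $G(\epsilon)\ge1/3$ forces $b\ge C/3$. We obtain $\rho\ge\log2-C'\epsilon_1>0$.

The bound on $\Delta$ follows by combining this with (i) for $p=2$. $\square$

### A.5 Proof of Theorem 4

Suppose the walk on $\mathcal G$ is recurrent. A recurrent infinite vertex-transitive graph of finite degree is roughly isometric to $\mathbb Z$ or $\mathbb Z^2$ (Woess, 2000, Section 5). Its balls therefore have volume of order $(1+R)^D$ with $D\in\{1,2\}$.

Nodes at pairwise distances greater than $r$ are the centers of disjoint balls of radius $r/2$. So $\mathcal G$ has dimension at most two, with some constant $m$. For each $R_0$, the graphs $\mathcal G_n$ eventually have the same property up to scale $R_0$. Theorem 2 gives $\liminf_n\Delta(\mathcal G_n)>0$ for every $b$.

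Suppose the walk is transient, and let $g<\infty$ be its expected number of visits to the starting point. On a connected regular bipartite graph, $\lambda_N=1-2\delta$. Changing signs on one side of the bipartition turns $W-\lambda_NI$ into $\delta L/\deg$. Hence
$$G(\epsilon)=\max_i\big[(\delta L/\deg+\epsilon I)^{-1}\big]_{ii}=\max_i\sum_{j\ge0}\frac{\delta^j\,p_j(i,i)}{(\delta+\epsilon)^{j+1}},\tag{A.16}$$
where $p_j$ is the $j$-step transition probability of simple random walk.

For each $j$, the return probabilities on $\mathcal G_n$ eventually equal those on $\mathcal G$. Therefore $\limsup_nG(\epsilon)\le g/\delta$ for every $\epsilon>0$. Take $b_p=2\max\{C,C_p\}g/\delta$. Theorem 3 then applies for each small $\epsilon$ and all large $n$. This proves the last assertion of the theorem and shows that $\Delta(\mathcal G_n)\to0$. $\square$

### A.6 Proof of Theorem 5

**Upper bounds.** On a torus of side $n$ and dimension $D$, the eigenvalues of $L/\deg$ are at least $c\|j/n\|^2$, for integer vectors $j\in(-n/2,n/2]^D$. By (A.16),
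$$G(\epsilon)\le\frac1{N\epsilon}+C\int_{[-1,1]^D}\frac{dz}{\epsilon+\|z\|^2}.$$
The integral is $O(\epsilon^{-1/2})$ for $D=1$, is $O(\log(1/\epsilon))$ for $D=2$, and is bounded for $D\ge3$.

On bipartite expanders, $G(\epsilon)\le1/(N\epsilon)+C$ follows directly from (A.16). On the hypercube with $N=2^n$, the same bound follows from $2^{-n}\sum_{j\ge1}\binom nj\frac nj\le4$.

Theorem 3 now gives the upper bounds in (ii), (iii) and (iv), with the respective choices
$$\epsilon=\frac C{Nb}+\frac C{b^2},\qquad\epsilon=\frac C{Nb}+e^{-cb},\qquad\epsilon=\frac C{Nb}.$$

**A change of measure.** For $0<\theta\le1/4$, replace the feature covariance by $(1-\theta)\Sigma$ at the nodes of a set $U$ during the first $t$ steps. In law, this multiplies the stepsize in $M$ by $1-\theta$ at those nodes. Let $\Lambda$ be the density of the new law with respect to the old one. A Gaussian integral gives
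$$\mathbb E\Lambda^{-1}=\Big(\frac{1-\theta}{\sqrt{1-2\theta}}\Big)^{bdt|U|}\le\exp(\theta^2bdt|U|).\tag{A.17}$$

**Proof of (i).** Let $U$ contain all nodes. Cauchy–Schwarz gives $(\mathbb E\|\Pi_t\|)^2\le\mathbb E[\Lambda\|\Pi_t\|^2]\,\mathbb E\Lambda^{-1}$. By Lemma 7, for $\eta\in[\eta_2,3]$,
$$h(1)^2\le h_2\exp(-c\theta+\theta^2Nbd).$$
Taking $\theta$ to be a small multiple of $1/(Nb)$ gives $h(1)\le(1-c/(Nb))\varphi$. Lemma 7 yields (i).

**Lower bound in (ii).** Fix $\eta\in[\eta_2,3]$ and a cell $B$ at scale $\sqrt t$. Let $U$ be its $K\sqrt t$-neighborhood, and let $\theta=K/t$. Since $|U|\le CK\sqrt t$, the choice $t=\lceil C'K^6b^2\rceil$ with $C'$ large makes $\theta$ small and gives $\mathbb E\Lambda^{-1}\le2$ in (A.17).

Let $T_1$ be the second-moment operator with the stepsize reduced on $U$, and let $T_2$ be the one with the stepsize reduced everywhere. By (A.1), $\|T_1\|\le e^{C\theta}h_2$. By Lemma 7, $\|T_2\|\le e^{-c\theta}h_2$. Lemma 8(b) then gives, for a large constant $K$,
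$$\|T_1^t\mathsf P_B\|\le\big(e^{-cK}+4e^{CK-K^2/2}\big)h_2^t\le\tfrac12\epsilon_0^2h_2^t.$$

Put $\mathcal E_B=\{\Lambda\le\epsilon_0/2\}$. Then $\mathbb P(\mathcal E_B)\le\epsilon_0$, and
$$\mathbb E[\mathbf 1_{\mathcal E_B^c}\mathrm{Ad}_{\Pi_t}]\le(2/\epsilon_0)T_1^t.$$
Lemmas 9 and 7 give $\Delta\ge c/b^2$. Together with (i), this proves (ii).

**Lower bound in (iii).** Let $d=1$ and $\delta\le1/8$. For large $b$, Theorem 3(i) gives $\eta_2\ge3/2$. For $\eta\in[\eta_2,3]$ we have $\|\bar M\|=\eta-1+2\delta$. A chi-square tail bound gives, with $c_0$ absolute,
$$\mathbb E|M_{ii}|\le\eta-1+\delta+2\,\mathbb P(H_i<2/3)\le\eta-1+\delta+2e^{-c_0b}.$$
Since $h(1)$ is at most the largest row sum of the matrix $(\mathbb E|M_{ij}|)$, we get
$$h(1)\le\|\bar M\|+2e^{-c_0b}.$$

Lemma 10 gives $\varphi\ge\|\bar M\|+cb^{-1}e^{-C\delta b}$, again with absolute constants. If $C\delta\le c_0/2$ and $b$ is large, then $h(1)\le(1-e^{-c_0b})\varphi$. Lemma 7 and (i) complete the proof of (iii). The lower bound in (iv) is (i). $\square$

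### A.7 Proof of Proposition 6

Let $\kappa_s(w)=(\mathbb E\|(wI_d-\eta H_1)e_1\|^s)^{1/s}$. By rotation invariance, $e_1$ may be replaced by any unit vector. Fix $s=3/2$. Jensen's inequality gives $\kappa_s(w)<\kappa_2(w)$. Testing $T$ on $e_ie_i^T\otimes I_d$ gives
$$\varphi\ge\max_i\kappa_2(W_{ii}).$$
For $0<w\le1$, the function $\kappa_2(w)^2=(w-\eta)^2+\eta^2(d+1)/b$ crosses one from below at a single $\eta\in(0,2)$.

For the homogeneous recursion $x'=Mx$, put $u=(\sum_i\mathbb E\|x_i\|^s)^{1/s}$. Minkowski's inequality applied to $u$ gives
$$h(s)^{1/s}\le\max_i\kappa_s(W_{ii})+\|W-\operatorname{diag}W\|_{\ell^s\to\ell^s}.$$
On a star, the last term is $O(N^{-1/3})$, and the diagonal entries of $W$ are $1-\delta$ and $1-o(1)$. On a regular graph, the last term is at most $\delta$, and all diagonal entries equal $1-\delta$.

On the complete graph, let $\bar x=N^{-1}\sum_ix_i$ and $v=(N\,\mathbb E\|\bar x\|^s)^{1/s}$. The recursion reads
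$$x_i'=(\lambda_NI_d-\eta H_i)x_i+(1-\lambda_N)\bar x,\qquad\bar x'=(1-\eta)\bar x-\frac\eta N\sum_i(H_i-I_d)x_i.$$
Bounding the last sum by its conditional second moment, we obtain
$$u'\le\kappa_s(\lambda_N)u+2v,\qquad v'\le|1-\eta|v+C\eta N^{-1/3}u.$$
Since $\lambda_N\to1-\delta=W_{ii}$, it follows that
$$\limsup_{N\to\infty}h(s)^{1/s}\le\max\{\kappa_s(1-\delta),|1-\eta|\}.$$

In each case, consider the stepsize at which the limiting lower bound on $\varphi$ crosses one. Here the limit is $N\to\infty$ for stars and complete graphs, and $\delta\to0$ for regular graphs. At that stepsize the limiting upper bound on $h(s)^{1/s}$ is strictly below one. By continuity, there is a fixed compact interval of positive length, just to its right, on which $h(s)<1<h(2)$ for all large $N$ (respectively, for all small $\delta$). This interval lies in $\mathcal I$. $\square$
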